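\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RA}{R_{\mathcal A}}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{The Exact Secure Rate Region for Broadcasting Two Encrypted Full-Support Binary Sources with Randomized Encoders under Side-Channel Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated memoryless sources $X_1,X_2$ are encrypted with correlated uniform keys. The ciphertexts $C_1,C_2$ are compressed separately, without the keys, and each is sent to its own receiver. An adversary stores a rate-limited function of a noisy observation of the keys. Santoso and Oohama gave a sufficient condition for secure transmission, which requires $H(X_1)+H(X_2)$ to be below the residual entropy of the key pair. We determine the exact condition, up to its boundary, for binary sources of full support and for every key correlation, side channel and storage rate. When $H(X_1)\ge H(X_2)$, the sum has to be replaced by $H(X_1)+\min\{H(X_2),H(C_1\oplus C_2)\}$. Our encoders use a public seed drawn independently of the attack. They also share $o(n)$ private random bits, which are unnecessary if only the leakage per symbol must vanish. Affine encoders cannot obtain any of the gain. It is obtained by cutting each ciphertext into blocks of logarithmic length and discarding their order. Under a channel-ordering assumption we also solve the problem for $L$ full-support sources over any finite field, where the gain can approach a factor $L$.
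\end{abstract}

\section{Introduction}

Santoso and Oohama \cite{SO} posed the following problem. A sender has encrypted two sources $X_1,X_2$ with keys $K_1,K_2$, but the keys are correlated and have partly leaked through a side channel. Can secrecy be restored by processing each ciphertext separately, so that receiver $i$ still recovers $X_i$ from its own message and its own key?

The solution in \cite{SO} hashes the ciphertexts with affine maps until the two messages are uniform and independent. It consumes $H(X_1)+H(X_2)$ of key entropy, however similar the sources are. Shannon's argument shows only that $H(X_1,X_2)$ is needed. Later converse theorems treat a single source \cite{OS22,OS26}, or distributed encryption in which one decoder holds both keys \cite{OS21,OS25}. A joint decoder allows the dependence between the sources to be removed by compression. With separate decoders this is impossible, and to our knowledge the gap has remained open.

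This paper closes the gap for binary sources of full support and randomized encoders. If $H(X_1)\ge H(X_2)$, the joint key entropy that is needed is
\[
H(X_1)+\min\{H(X_2),\,H(C_1\oplus C_2)\},\qquad C_i=X_i\oplus K_i .
\]
In general this equals neither of the two earlier bounds. The sum $C_1\oplus C_2$ recalls the K\"orner--Marton problem \cite{KM}, where linear codes are optimal. Here they are not: we prove that the condition of \cite{SO} is exactly the limit of affine encoders. To go further, the two public messages must be strongly dependent on each other and still independent of the sources. We achieve this with a code whose bins are the orbits of a permutation group.

Several ingredients have precedents. The rate saved by discarding order was studied in \cite{VG}. Unordered blocks of logarithmic length appear in DNA storage \cite{SH} and in database alignment \cite{CMK}, where cycle decompositions are used for product distributions. Shuffling as a source of secrecy appears in \cite{IKOS}, and privacy amplification against the present adversary in \cite{WO}. Our main technical result, Proposition~\ref{pro:orbit}, shows that discarding the order acts like random binning under side information that need not be memoryless.

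\section{Problem Formulation}

\subsection{Preliminaries}

\noindent\textit{Sources and Keys:}
Let $X=(X_1,\dots,X_L)$ and $K=(K_1,\dots,K_L)$ take values in $\mathbb F_q^L$, and let $Z$ take values in a finite set $\mathcal Z$. The source $X$ is independent of $(K,Z)$. Each $K_i$ is uniform, and the law of $(K,Z)$ is otherwise arbitrary. We say that $X$ has \emph{full support} if $p_{\min}:=\min_x p_X(x)>0$. The setting of \cite{SO} has $L=2$.

\noindent\textit{Notation:}
The triple $(X^n,K^n,Z^n)$ consists of $n$ independent copies of $(X,K,Z)$, and $X(t)$ is the $t$-th letter of $X^n$. For $B\subseteq[L]:=\{1,\dots,L\}$ we write $K_B=(K_i)_{i\in B}$. Permutations act on strings by $(\pi v)_t=v_{\pi^{-1}(t)}$. Logarithms are natural, except that the examples are in bits.

\subsection{Basic System Description}

The ciphertexts are $C_i^n=X_i^n\oplus K_i^n$, and $C=(C_1,\dots,C_L)$. A code may use a \emph{public seed} $T$, and \emph{coins} $\Omega$ known only to the encoders. Both take finitely many values, and they are independent of each other and of $(X^n,K^n,Z^n)$. We write $|\Omega|$ for the number of values of $\Omega$.
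\begin{enumerate}
\item \emph{Encoding:} Encoder $i$ publishes $\widetilde C_i=\varphi_i(C_i^n,T,\Omega)$, which takes at most $e^{nR_i}$ values.
\item \emph{Decoding:} Receiver $i$ outputs $\psi_i(\widetilde C_i,K_i^n,T)$ as its estimate of $X_i^n$. Let $p_{\rm e}$ be the probability that some receiver errs.
\end{enumerate}
The receivers are not given $\Omega$, so the coins are not an additional key. The seed is not charged to the rates.

\noindent\underline{\it The Adversary:}
The adversary chooses a function $\varphi_{\mathcal A}$ on $\mathcal Z^n$ with at most $e^{n\RA}$ values, where $\RA>0$, and stores $M=\varphi_{\mathcal A}(Z^n)$. It then sees $T$ and $\widetilde C=(\widetilde C_i)_i$. The leakage is
\[
\Delta^{(n)}:=\max_{\varphi_{\mathcal A}}I(X^n;\widetilde C,T,M).
\]

\begin{definition}
The rates $(R_i)$ are \emph{achievable} under $\RA$ if there are codes with $p_{\rm e}\to0$, $\Delta^{(n)}\to0$ and $\log|\Omega|=o(n)$. They are \emph{weakly achievable} if there are codes with $p_{\rm e}\to0$ and $\Delta^{(n)}=o(n)$, with no restriction on $\Omega$.
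\end{definition}

We prove direct theorems for the first notion and converse theorems for the second. In particular, the converse theorems apply to the deterministic codes of \cite{SO}.

\begin{remark}
The seed is already implicit in \cite{SO}, whose proof averages over affine codes with $\varphi_{\mathcal A}$ held fixed. It cannot be dropped there. If $Z=K$ and the matrix $A_1$ of the first encoder is known in advance, storing one nontrivial symbol of $K_1^nA_1$ reveals a linear form in $X_1^n$.
\end{remark}

\section{Proposed Idea: Block Shuffling as Privacy Amplifier}\label{sec:idea}

Cut a string $v$ of length $m=N\ell$ into $N$ consecutive blocks of length $\ell$, and let $[v]$ be the multiset of these blocks. Equivalently, $[v]$ is the orbit of $v$ under the group $\mathsf G$ of the $N!$ block permutations. If $\log N\approx r\ell$, then passing to $[v]$ discards about $rm$ nats.

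If all encoders do this, the adversary learns at most the multiset of the joint blocks. This hides the sources once $r$ exceeds the information per symbol that $(X^n,M)$ carries about $C^n$. Receiver $i$ can essentially restore the order from its key as long as $r<I(C_i;K_i)$. The same unknown order protects all the sources at once, and this is the origin of the gain.

Three corrections of small rate make this work. Check symbols remove the receiver's remaining ambiguity. Dummy symbols hide the joint type. A secret choice among a few interleavers removes the remaining leakage.

\noindent\underline{\it Construction of the Code:}
Let $\mathcal C$ be the alphabet of each $C_i$, put $\cV=\mathcal C^L$, and fix $a_0\in\cV$. For parameters $r,\beta,\varepsilon>0$ set
\[
w=\lceil\beta n\rceil,\quad \bar n=\lceil n^{2/3}\rceil,\quad
\ell=\Big\lceil\frac{\log n}{r}\Big\rceil,\quad
N=\Big\lceil\frac{n+w+|\cV|\bar n}{\ell}\Big\rceil,\quad
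m=N\ell,\quad b=\Big\lceil\frac{4\varepsilon m}{\log2}\Big\rceil .
\]
Then $m/n\to1+\beta$, $(\log N)/\ell\to r$ and $N!=e^{m(r+o(1))}$.

The seed $T$ consists of the following independent random functions, each with uniform and pairwise independent values:
\begin{itemize}
\item check functions $\chi_i:\mathcal C^n\to\mathcal C^w$;
\item binning functions $f_i$ from multisets to strings of $\lfloor nR_i/\log2\rfloor$ bits;
\item a family $\Pi=(\pi_s)_{s\in\{0,1\}^b}$ of permutations of $[m]$.
\end{itemize}
Random affine maps serve for $\chi_i$ and $f_i$. For $\Pi$, number the permutations by $\mathbb Z_{m!}$ and put $\pi_s=z_0+\sum_js_jz_j$ with independent uniform $z_j$. The seed thus has polynomial length.

The coins $\Omega$ consist of a uniform $S\in\{0,1\}^b$ and independent uniform numbers $D_a\in\{0,\dots,\bar n-1\}$ for $a\in\cV\setminus\{a_0\}$. The \emph{dummy string} lists $D_a$ copies of each $a\ne a_0$ in a fixed order, and is filled up to length $m-n-w$ with $a_0$.

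\begin{enumerate}
\item \emph{Encoding:} Encoder $i$ forms $V^{(i)}\in\mathcal C^m$ by concatenating $C_i^n$, $\chi_i(C_i^n)$ and the $i$-th component of the dummy string. It sends
\[
\widetilde C_i=f_i\big([\pi_SV^{(i)}]\big).
\]
\item \emph{Decoding:} Let $\mathcal D_i=\{x:|\log p_{X_i}^n(x)+nH(X_i)|\le\varepsilon n\}$. Receiver $i$ looks for a unique $x\in\mathcal D_i$ whose encryption under $K_i^n$ is encoded into $\widetilde C_i$ for some value of the coins.
\end{enumerate}

\section{Main Results}

For nonempty $B\subseteq[L]$, define the residual key entropy
\[
\Gamma_B:=\min\{H(K_B|U):\ U\leftrightarrow Z\leftrightarrow K,\ I(U;Z)\le\RA\}.
\]
This is the boundary of the one-helper region of Ahlswede and K\"orner \cite{AK}. It suffices to take $|\mathcal U|\le|\mathcal Z|+1$. As a function of $\RA$ it is convex, hence continuous for $\RA>0$. The central theorem of this paper is the following.

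\begin{theorem}\label{th:main}
Let $q=L=2$, let $X$ have full support, and number the sources so that $H(X_1)\ge H(X_2)$. If $(R_1,R_2)$ is weakly achievable under $\RA$, then
\begin{gather}
R_i\ge H(X_i),\qquad H(X_i)\le\Gamma_{\{i\}},\qquad i=1,2,\label{eq:m1}\\
H(X_1)+\min\{H(X_2),\,H(C_1\oplus C_2)\}\le\Gamma_{\{1,2\}}.\label{eq:m2}
\end{gather}
If these inequalities hold strictly, then $(R_1,R_2)$ is achievable under $\RA$.
\end{theorem}

It follows from the next three theorems, which hold for all $q$ and $L$.

\begin{theorem}\label{th:direct}
The rates $(R_i)$ are achievable if $R_i>H(X_i)$ for all $i$ and
\begin{equation}\label{eq:direct}
H(C)-\Gamma_{[L]}<\min_iI(C_i;K_i).
\end{equation}
This remains true if $C_i=X_i\oplus K_i$ is replaced by any function of $(X_i,K_i)$ that is injective in each argument separately.
\end{theorem}

For the additive cipher, (\ref{eq:direct}) reads $\max_iH(X_i)+H(C|C_1)<\Gamma_{[L]}$. To state the converse, define for $i\notin B$
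\[
G(i|B):=\sup\{I(Y;C_B)-I(Y;K_i):\ Y\leftrightarrow C_i\leftrightarrow(C_B,K_i)\}.
\]
Note that $G(i|\emptyset)=0$.

\begin{theorem}\label{th:converse}
Let $X$ have full support, and let $(R_i)$ be weakly achievable. Then $R_i\ge H(X_i)$ for all $i$, and for all distinct $i_1,\dots,i_k$,
\[
\sum_{j=1}^k\big[H(X_{i_j})-G(i_j|\{i_1,\dots,i_{j-1}\})\big]\le\Gamma_{\{i_1,\dots,i_k\}}.
\]
\end{theorem}

Call a sequence of codes \emph{affine} if $\widetilde C_i=C_i^nA_i\oplus b_i$, where $A_i,b_i$ are functions of $(T,\Omega)$ and $\log|\Omega|=o(n)$.

\begin{theorem}\label{th:affine}
Let $X$ have full support. If $(R_i)$ is weakly achievable by affine codes, then $R_i\ge H(X_i)$ for all $i$ and $\sum_{i\in B}H(X_i)\le\Gamma_B$ for all nonempty $B$. If these inequalities hold strictly, then $(R_i)$ is achievable by affine codes.
\end{theorem}

For $L=2$, the second half of Theorem~\ref{th:affine} is the result of \cite{SO} in seeded form. The first half shows that affine codes can do no better.

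Recall that a channel is \emph{more capable} than another if its mutual information is at least as large for every input distribution.

\begin{corollary}\label{cor:L}
Let $X$ have full support and let $H(X_1)=\max_iH(X_i)$. Suppose that for each $i\ge2$ the channel $p_{C_1|C_i}$ is more capable than $p_{K_i|C_i}$. Then the conditions
\[
R_i\ge H(X_i)\ \ (i\in[L]),\qquad H(X_1)+H(C|C_1)\le\Gamma_{[L]}
\]
are necessary for weak achievability. When strict, they are sufficient for achievability.
\end{corollary}

The next corollary separates the roles of the seed and the coins.

\begin{corollary}\label{cor:rand}
Let $(R_i)$ be achievable.
\begin{itemize}
\item[a)] It is weakly achievable without coins.
\item[b)] If $\RA\ge\log|\mathcal Z|$, which includes the case of no side channel, it is achievable without a seed. It is then also weakly achievable by deterministic codes.
\end{itemize}
\end{corollary}

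For a single source, nothing is lost by compressing after encryption \cite{Johnson}. For broadcasting there is a loss.

\begin{corollary}\label{cor:order}
Let $K_1=\dots=K_L$, and allow encoder $i$ to see $X_i^n$ and $K_i^n$ separately. Then rates $R_i>H(X_i)$ are achievable if $H(X)<\Gamma_{[L]}$, and no rates are weakly achievable if $H(X)>\Gamma_{[L]}$.
\end{corollary}

Thus, in the setting of Theorem~\ref{th:main} with $K_1=K_2$, encrypting first raises the required key entropy by exactly $\min\{I(X_1;X_2),\,I(X_1;X_1\oplus X_2)\}$.

We give two examples. Let $h$ be the binary entropy function, and let $s*t=s(1-t)+t(1-s)$.

\begin{Ex}
As in Example 1 of \cite{SO}, let $\Pr\{K_1\ne K_2\}=\rho$, let $Z$ be $K_1$ observed through a binary symmetric channel with crossover probability $\rho_{\mathcal A}$, and let $\RA=1-h(t)$. Then
\[
\Gamma_{\{1\}}=h(\rho_{\mathcal A}*t)\le\Gamma_{\{2\}},\qquad
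\Gamma_{\{1,2\}}=h(\rho)+h(\rho_{\mathcal A}*t).
\]
Take $\rho=0.01$, $p_X(0,1)=p_X(1,0)=0.005$ and $p_X(1,1)=0.195$. Then $H(X_i)\approx0.722$ and $H(X_1,X_2)\approx0.799$, and the left side of (\ref{eq:m2}) is about $0.862$.

If $\rho_{\mathcal A}*t=0.3$, then $\Gamma_{\{1,2\}}\approx0.962$. Secure broadcasting is possible, although affine codes would need $1.444$. If $\rho_{\mathcal A}*t=0.22$, then $\Gamma_{\{1\}}\approx0.760$ and $\Gamma_{\{1,2\}}\approx0.841$. Secure broadcasting is impossible, although $H(X_B)<\Gamma_B$ for every $B$.
\end{Ex}

\begin{Ex}
Let one binary key be reused for $L$ sources. Each source is a copy of a common Bernoulli$(s)$ bit, flipped independently with probability $\delta$, where $0<\delta\le s\le1/2$. Corollary~\ref{cor:L} applies, and the required key entropy tends to $h(s)$ as $\delta\to0$. For affine codes it tends to $Lh(s)$.
\end{Ex}

Outside the affine region we do not claim exponential decay of the leakage. We also leave open whether $\Delta^{(n)}\to0$ is possible there without coins.

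\section{Proofs of the Results}

\subsection{Types and Two Known Results}

An event is called \emph{rare} if its probability is at most $e^{-cn}$ for all $n\ge n_0$, where $c>0$ and $n_0$ do not depend on $\varphi_{\mathcal A}$.

Let $P_v$ denote the type of a string $v\in\cV^j$. We use the following facts from \cite{CK}. There are at most $(j+1)^{|\cV|}$ types. The number of strings of type $P$ lies between $(j+1)^{-|\cV|}e^{jH(P)}$ and $e^{jH(P)}$, and the analogous upper bound holds for conditional types. Finally, $\mu^j(v)=e^{-j[H(P_v)+D(P_v\|\mu)]}$.

\begin{lemma}\label{lem:helper}
If $\gamma<\Gamma_B$, then the event $p(K_B^n|M)>e^{-n\gamma}$ is rare.
\end{lemma}

\begin{IEEEproof}
We may assume $0\le\gamma<\gamma'<\Gamma_B$. Oohama \cite{Oohama} proved that the probability of recovering $K_B^n$ from $M$ and any function of $K_B^n$ of rate $\gamma'$ is at most $5e^{-cn}$, where $c>0$ does not depend on the code. Given $M$, at most $e^{n\gamma}$ strings have probability above $e^{-n\gamma}$. For large $n$, random binning at rate $\gamma'$ separates any one of them from the others with probability at least $1/2$. Hence the event has probability at most $10e^{-cn}$.
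\end{IEEEproof}

\begin{lemma}[Channel simulation \cite{BSST,Cuff}]\label{lem:sim}
If $I(U;Z)<\RA$, there are a random variable $\Theta$ independent of $Z^n$, a function $M$ of $(Z^n,\Theta)$ with at most $e^{n\RA}$ values, and a function $\widehat U$ of $(M,\Theta)$, such that the law of $(Z^n,\widehat U)$ is within $o(1)$ of $p_{ZU}^n$ in total variation.
\end{lemma}

\subsection{Upper Bound on the Probability of an Orbit}

In this subsection $\mu$ is a strictly positive distribution on a finite set $\cV$. The random string $V\in\cV^m$ and the finite random variable $E$ have an arbitrary joint law, and $P(v|E)=\Pr\{V=v|E\}$. The numbers $m,N,\ell$ are those of Section~\ref{sec:idea}.

\begin{proposition}\label{pro:orbit}
Let $\theta\ge r$, and let $\pi$ be a uniform permutation of $[m]$ independent of $(V,E)$. Assume that
\begin{itemize}
\item[(i)] for every $\eta>0$, the event $D(P_V\|\mu)>\eta$ is rare;
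\item[(ii)] the event $P(V|E)>e^{m\theta}\mu^m(V)$ is rare.
\end{itemize}
Then for every $\varepsilon>0$, outside a rare event,
\[
\sum_{\sigma\in\mathsf G}P(\pi^{-1}\sigma\pi V|E)\le e^{m(\theta+\varepsilon)}\mu^m(V).
\]
\end{proposition}

The proof needs two lemmas. The first is a variant of the entropy sampling lemma of Nisan and Zuckerman \cite{NZ}.

\begin{lemma}\label{lem:sample}
Let $J\subseteq[m]$ be a uniformly random set of a fixed size, determined by randomness independent of $(V,E)$. Let $g\ge0$ be a function on $\cV^J$, depending on that randomness and on $E$, with $\sum_u\mu^J(u)g(u)\le1$. For $0<\eta<1$,
\[
\Pr\big\{P(V|E)\le e^{m\theta}\mu^m(V),\ \ g(V_J)>e^{\theta|J|+\eta m}\big\}\le3e^{-cm},
\]
where $c>0$ depends only on $\mu$ and $\eta$.
\end{lemma}

\begin{IEEEproof}
Put $\lambda_t=P(V_t|V^{t-1},E)/\mu(V_t)$, defining the conditional laws arbitrarily after histories of probability zero. Given $E$, $J$ and $g$,
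\[
\E\,\frac{g(V_J)}{\prod_{t\in J}\lambda_t}
\le\sum_vg(v_J)\mu^J(v_J)\prod_{t\notin J}P(v_t|v^{t-1},E)\le1 .
\]
For the last step, fix $v_J$ and sum over the other letters from right to left. Hence $\log g(V_J)\le\sum_{t\in J}\log\lambda_t+\eta m/3$, except with probability $e^{-\eta m/3}$.

Let $\xi_t=\log\max\{\lambda_t,\eta/6\}$. Since $\E[1/\lambda_t|V^{t-1},E]\le1$, we have $\E[e^{\xi_t}/\lambda_t|V^{t-1},E]\le1+\eta/6$. Thus $\sum_t\xi_t\le\sum_t\log\lambda_t+\eta m/3$, except with probability $e^{-\eta m/6}$.

The $\xi_t$ lie in an interval depending only on $\mu$ and $\eta$. By Hoeffding's inequality for sampling without replacement, $\sum_{t\in J}\xi_t\le(|J|/m)\sum_t\xi_t+\eta m/3$, except with probability $e^{-cm}$.

The first event in the lemma says that $\sum_t\log\lambda_t\le m\theta$. Since $\log\lambda_t\le\xi_t$, the three bounds then give $\log g(V_J)\le\theta|J|+\eta m$.
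\end{IEEEproof}

Put $\zeta=(m+1)^{|\cV|^2}$. For $u,v\in\cV^J$ with $|J|=j\le m$ and joint type $P_{uv}$, define
\[
d(u):=e^{jD(P_u\|\mu)},\qquad
a(u,v):=\frac{e^{-j[H(P_{uv})-H(P_v)]}}{\mu^J(u)} .
\]
Both equal $1$ if $J$ is empty. Summing over conditional types gives
\begin{equation}\label{eq:amean}
\sum_u\mu^J(u)\,a(u,v)\le\zeta\quad\text{for every }v.
\end{equation}

\begin{lemma}\label{lem:cycle}
Let $\tau$ be uniform among the permutations of $J$ with a given cycle type.
\begin{itemize}
\item[a)] If all cycles have length $k$, then $\Pr\{\tau u=v\}\le\zeta\,d(u)\,\mu^J(v)\,a(u,v)^{1/k}$.
\item[b)] If there are $\kappa$ cycles, then $\Pr\{\tau u=v\}\le\zeta\,d(u)\,\mu^J(v)\,|\cV|^\kappa$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We may assume $P_u=P_v=:p$. Let $W=P_{uv}$ and $H'=H(W)-H(p)$. Write $\tau=\rho^{-1}\tau_0\rho$ with $\tau_0$ fixed and $\rho$ uniform. Then $\tau u=v$ if and only if $\rho v=\tau_0\rho u$, and $(\rho u,\rho v)$ is uniform on the pairs of joint type $W$. Let $\mathcal W$ be the set of $y$ such that $(y,\tau_0y)$ has joint type $W$. Then
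\begin{equation}\label{eq:W}
\Pr\{\tau u=v\}\le\zeta\,|\mathcal W|\,e^{-jH(W)}=\zeta\,d(u)\,\mu^J(v)\,|\mathcal W|\,e^{-jH'} .
\end{equation}
Every $y\in\mathcal W$ satisfies $\prod_tp(y_t)=e^{-jH(p)}$ and $\prod_tW((\tau_0y)_t|y_t)=e^{-jH'}$.

Choose a starting point on each cycle of $\tau_0$. Run the Markov chain with transition law $W(\cdot|\cdot)$ once around each cycle, omitting the closing transition. This defines a probability distribution on strings $y$.

For b), take the initial letters uniform on the support of $p$. Each $y\in\mathcal W$ then has probability at least $|\cV|^{-\kappa}e^{-jH'}$. Hence $|\mathcal W|e^{-jH'}\le|\cV|^\kappa$.

For a), draw the initial letters from $p$. Advancing all starting points together gives $k$ distributions. Each position is a starting point in exactly one of them, and each transition is omitted in exactly one. Their geometric mean has total mass at most $1$, and on $\mathcal W$ it equals $e^{-j[H(p)/k+(1-1/k)H']}$. Therefore
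\[
|\mathcal W|e^{-jH'}\le e^{j[H(p)-H']/k}=\big(a(u,v)/d(u)\big)^{1/k}\le a(u,v)^{1/k}.
\]
Substituting in (\ref{eq:W}) proves both parts.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:orbit}]
We may assume $\varepsilon<1$. Put $\eta=\varepsilon/6$ and fix a positive integer $k_0\ge\eta^{-1}\log|\cV|$. For $\sigma\in\mathsf G$, label each block by the length of its cycle, or by $k_0+1$ if that length exceeds $k_0$. There are at most $(k_0+1)^N=e^{o(m)}$ labelings.

Fix one labeling. Let $J_k$ be the preimage under $\pi$ of the positions in blocks with label $k$. Then $\mathbf J=(J_1,\dots,J_{k_0+1})$ is a uniformly random partition with fixed part sizes. Let $\sigma$ have this labeling. Given $\mathbf J$, the restrictions of $\pi^{-1}\sigma\pi$ to the sets $J_k$ are independent, and each is uniform with a fixed cycle type. For $k\le k_0$, all cycles on $J_k$ have length $k$. On $J_{k_0+1}$ there are at most $m/k_0$ cycles. Writing $a_k(v)=a(V_{J_k},v_{J_k})$, Lemma~\ref{lem:cycle} gives
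\begin{equation}\label{eq:cond}
\E\big[P(\pi^{-1}\sigma\pi V|E)\,\big|\,V,E,\mathbf J\big]
\le\zeta^{k_0+1}e^{\eta m}\mu^m(V)\prod_{k=1}^{k_0+1}d(V_{J_k})
\ \sum_vP(v|E)\prod_{k=1}^{k_0}a_k(v)^{1/k}.
\end{equation}
We bound the right side on the event
\[
\mathcal E=\{D(P_V\|\mu)\le\eta,\ \ P(V|E)\le e^{m\theta}\mu^m(V)\},
\]
whose complement is rare.

\noindent\underline{\it The Product of the Factors $d$:}
Its logarithm is $mD(P_V\|\mu)+\Xi$, where $\Xi=\sum_k|J_k|D(P_{V_{J_k}}\|P_V)$. Given $V$, any particular list of types $(P_{V_{J_k}})_k$ has probability at most $\zeta e^{-\Xi}$, by the bounds on type classes. There are at most $\zeta^{k_0+1}$ lists. So on $\mathcal E$ the product is at most $e^{2\eta m}$, except with probability $\zeta^{k_0+2}e^{-\eta m}$.

\noindent\underline{\it The Sum over $v$:}
Let $\omega_j=1/j-1/(j+1)$ for $j<k_0$, and let $\omega_{k_0}=1/k_0$. Then $\sum_{j\ge k}\omega_j=1/k$, and in particular the weights sum to $1$. H\"older's inequality gives
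\[
\sum_vP(v|E)\prod_{k\le k_0}a_k(v)^{1/k}\le\prod_{j\le k_0}g_j^{\omega_j},
\qquad g_j:=\sum_vP(v|E)\prod_{k\le j}a_k(v).
\]
Given $E$ and $\mathbf J$, the quantity $g_j$ is a function of the letters of $V$ in $J_1\cup\dots\cup J_j$. By (\ref{eq:amean}), its mean under $\mu$ is at most $\zeta^{k_0}$. Lemma~\ref{lem:sample} shows that on $\mathcal E$, except with probability $3k_0e^{-cm}$,
\[
g_j\le\zeta^{k_0}\exp\Big(\theta\sum_{k\le j}|J_k|+\eta m\Big)\quad\text{for all }j\le k_0 .
\]
Let ${\rm cyc}(\sigma)$ be the number of cycles of $\sigma$ on the $N$ blocks. Since
\[
\sum_j\omega_j\sum_{k\le j}|J_k|=\sum_{k\le k_0}\frac{|J_k|}{k}\le\ell\,{\rm cyc}(\sigma),
\]
the sum over $v$ is then at most $\zeta^{k_0}e^{\eta m}e^{\theta\ell\,{\rm cyc}(\sigma)}$.

\noindent\underline{\it Summation over $\sigma$:}
By Markov's inequality, the sum of $P(\pi^{-1}\sigma\pi V|E)$ over all $\sigma$ with the given labeling is at most $e^{\eta m}$ times its conditional mean, except with probability $e^{-\eta m}$.

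Each exceptional event above depends on $\sigma$ only through its labeling, and the bounds on their probabilities do not depend on the labeling. Their union over the $e^{o(m)}$ labelings is therefore rare. Outside this union, on $\mathcal E$,
\[
\sum_{\sigma}P(\pi^{-1}\sigma\pi V|E)\le\zeta^{2k_0+1}e^{5\eta m}\mu^m(V)\sum_\sigma e^{\theta\ell\,{\rm cyc}(\sigma)} .
\]
Finally, $\sum_\sigma x^{{\rm cyc}(\sigma)}=x(x+1)\cdots(x+N-1)\le(x+N)^N$. For $x=e^{\theta\ell}$ this is at most $e^{m(\theta+o(1))}$, because $(\log N)/\ell\to r\le\theta$.
\end{IEEEproof}

\subsection{Random Coding Arguments: Proof of Theorem~\ref{th:direct}}

Choose $r$ strictly between the two sides of (\ref{eq:direct}). It is positive because $H(C)\ge H(C|X)=H(K)\ge\Gamma_{[L]}$. Let
\[
\mu(a)=\frac{p_C(a)+\beta/|\cV|}{1+\beta},
\]
let $\mu_i$ be its $i$-th marginal, and put
\[
\theta_0=H(\mu)-\frac{\Gamma_{[L]}}{1+\beta},\qquad
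\theta_i=H(\mu_i)-\frac{H(X_i)+\beta\log|\mathcal C|}{1+\beta}.
\]
As $\beta\to0$, these tend to $H(C)-\Gamma_{[L]}$ and $I(C_i;K_i)$. Fix $\beta>0$ so that $\theta_0<r<\theta_i$ for all $i$. We show that the code of Section~\ref{sec:idea} has $\Delta^{(n)}\to0$ and $p_{\rm e}\to0$ for every sufficiently small $\varepsilon$. Since $|\Omega|\le e^{5\varepsilon m}$ for large $n$, letting $\varepsilon$ decrease slowly with $n$ then proves the theorem.

Let $V\in\cV^m$ have components $V^{(1)},\dots,V^{(L)}$. Its $w$ check letters are uniform and independent of $(X^n,K^n)$, and its dummy part has length $o(n)$. Hence assumption (i) of Proposition~\ref{pro:orbit} holds for $(V,\mu)$ and for each $(V^{(i)},\mu_i)$. In particular, for every $\eta>0$ we have $|\log\mu^m(V)+mH(\mu)|\le\eta m$ outside a rare event, and likewise for $V^{(i)}$.

\noindent\underline{\it Upper Bound on the Leakage:}
Fix $\varphi_{\mathcal A}$. Put $E=(X^n,M,\chi_1,\dots,\chi_L)$ and $O=[\pi_SV]$. Then
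\begin{equation}\label{eq:split}
I(X^n;\widetilde C,T,M)\stackrel{\rm(a)}{\le}I(X^n;O|T,M)\stackrel{\rm(b)}{\le}I(E,\Pi;O)=I(E;O)+I(\Pi;O|E).
\end{equation}
Step (a) holds because $X^n$ is independent of $(T,M)$ and $\widetilde C$ is a function of $(O,T)$. Step (b) holds because the $f_i$ are independent of $(E,\Pi,O)$.

We bound the first term. The permutation $\pi_S$ is uniform and independent of $(V,E)$, so $E\leftrightarrow P_V\leftrightarrow O$. Let $n_a$ count the letter $a$ in the first $n+w$ positions of $V$. The type $P_V$ is equivalent to $(n_a+D_a)_{a\ne a_0}$, so
\[
I(E;O)\le H(P_V)-H(P_V|E,C^n)\le\sum_{a\ne a_0}\big[H(n_a+D_a)-\log\bar n\big].
\]
By Hoeffding's inequality, $n_a$ is within $n^{0.6}$ of its mean except with probability $2e^{-cn^{0.2}}$. Thus $H(n_a+D_a)\le\log(\bar n+2n^{0.6}+1)+o(1)$, and $I(E;O)\to0$.

For the second term we use a soft covering argument, as in \cite{Cuff}. For fixed $\pi$ let $Q_\pi(\cdot|E)$ be the conditional law of $[\pi V]$, and let $\bar Q$ be its average over all $\pi$. Then
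\begin{equation}\label{eq:soft}
I(\Pi;O|E)=\E\log\frac{2^{-b}\sum_sQ_{\pi_s}(O|E)}{\bar Q(O|E)}
\le\E\log\Big(1+2^{-b}\,\frac{Q_{\pi_S}(O|E)}{\bar Q(O|E)}\Big).
\end{equation}
This is Jensen's inequality, since each $\pi_s$ with $s\ne S$ is uniform given $(S,\pi_S,V,E)$.

Let $\nu(o)$ be the $\mu^m$-probability of the orbit $o$. As $\sigma$ runs through $\mathsf G$, the string $\sigma\pi_SV$ visits every point of $O$ equally often. Hence
\[
\frac{Q_{\pi_S}(O|E)}{\nu(O)}=\frac{\sum_\sigma P(\pi_S^{-1}\sigma\pi_SV|E)}{N!\,\mu^m(V)} .
\]
Since $V$ contains $C^n$, we have $P(V|E)\le p(C^n|X^n,M)=p(K^n|M)$. By Lemma~\ref{lem:helper} and $\theta_0<r$, assumption (ii) holds with $\theta=r$. Proposition~\ref{pro:orbit} now gives $Q_{\pi_S}(O|E)\le e^{2\varepsilon m}\nu(O)$ outside a rare event.

The conditional law of $O$ is $\bar Q$, so $\Pr\{\bar Q(O|E)<e^{-\varepsilon m}\nu(O)\}\le e^{-\varepsilon m}$. The ratio $Q_{\pi_S}/\bar Q$ in (\ref{eq:soft}) is therefore at most $e^{3\varepsilon m}$ outside a rare event. It never exceeds $m!$. As $2^b\ge e^{4\varepsilon m}$, we obtain
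\[
I(\Pi;O|E)\le e^{-\varepsilon m}+e^{-cn}\log(1+m!)\to0 .
\]
Both bounds are uniform in $\varphi_{\mathcal A}$, so $\Delta^{(n)}\to0$.

\noindent\underline{\it Upper Bound on the Error Probability:}
Fix $i$, and let $P(\cdot|K_i^n)$ be the conditional law of $V^{(i)}$ given $K_i^n$ alone. Put
\[
\alpha=nH(X_i)+w\log|\mathcal C|=m\big(H(\mu_i)-\theta_i+o(1)\big).
\]
Call $v\in\mathcal C^m$ \emph{admissible} if its first $n$ letters are the encryption under $K_i^n$ of a member of $\mathcal D_i$, and its last $m-n-w$ letters are the $i$-th component of a possible dummy string. For large $n$, every admissible string satisfies
\begin{equation}\label{eq:adm}
e^{-\alpha-2\varepsilon m}\le P(v|K_i^n)\le e^{-\alpha+\varepsilon m}.
\end{equation}
In particular there are at most $e^{\alpha+2\varepsilon m}$ admissible strings.

Outside a rare event, $X_i^n\in\mathcal D_i$, so $V^{(i)}$ is admissible. An error then requires some $x\in\mathcal D_i\setminus\{X_i^n\}$ and some value of the coins to produce $\widetilde C_i$. Let $s$ be the index in those coins, and let $v$ be the resulting padded string, which is admissible. There are three cases.

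\emph{Case 1: $[\pi_sv]\ne[\pi_SV^{(i)}]$.} Then $f_i$ has a collision. The probability of this case is at most $2|\Omega||\mathcal D_i|e^{-nR_i}$. It vanishes for small $\varepsilon$ because $R_i>H(X_i)$.

\emph{Case 2: the multisets agree and $s\ne S$.} Then $\pi_s^{-1}\sigma\pi_SV^{(i)}$ is admissible for some $\sigma$. Given $(K_i^n,V^{(i)},S,\pi_S)$, this string is uniform on the type class of $V^{(i)}$. Outside a rare event that class has at least $e^{m(H(\mu_i)-\varepsilon)}$ elements. The union bound over $s$ and $\sigma$ gives
\[
2^b\,N!\,e^{\alpha+2\varepsilon m}e^{-m(H(\mu_i)-\varepsilon)}\le e^{-m(\theta_i-r-8\varepsilon)},
\]
which vanishes for small $\varepsilon$.

\emph{Case 3: the multisets agree and $s=S$.} Apply Proposition~\ref{pro:orbit} to $V^{(i)}$ with $E=K_i^n$ and $\theta=\theta_i+2\varepsilon$. Assumption (ii) follows from (\ref{eq:adm}). Outside a rare event,
\[
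\sum_\sigma P(\pi_S^{-1}\sigma\pi_SV^{(i)}|K_i^n)\le e^{m(\theta_i+3\varepsilon)}\mu_i^m(V^{(i)})\le e^{-\alpha+4\varepsilon m}.
\]
By (\ref{eq:adm}), at most $e^{6\varepsilon m}$ of the strings $\pi_S^{-1}\sigma\pi_SV^{(i)}$ are admissible. This list is determined by $(K_i^n,V^{(i)},\pi_S)$. An error requires a member of the list that begins with some $y\ne C_i^n$, followed by $\chi_i(y)$. By pairwise independence, $\chi_i(y)$ is uniform given $(K_i^n,V^{(i)},\pi_S)$. The probability is thus at most $e^{6\varepsilon m}|\mathcal C|^{-w}$, which vanishes for small $\varepsilon$.

Hence $p_{\rm e}\to0$, and Theorem~\ref{th:direct} is proved.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:converse}}

Fix $p_{U|Z}$ with $I(U;Z)<\RA$, and generate $U^n$ from $Z^n$ through this memoryless channel. By the continuity of $\Gamma_B$, it suffices to prove the bound with $H(K_B|U)$ in place of $\Gamma_B$. Put $F=(\widetilde C,T)$ and $F_i=(\widetilde C_i,T)$.

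\noindent\underline{\it Reduction to a Memoryless Attack:}
Take $\Theta,M,\widehat U$ from Lemma~\ref{lem:sim}, with $\Theta$ independent of the whole system. Each value of $\Theta$ defines a legal attack, so
\[
I(X^n;F,\widehat U)\le I(X^n;F,M|\Theta)\le\Delta^{(n)}.
\]
The laws of $(X^n,F,\widehat U)$ and $(X^n,F,U^n)$ are within $o(1)$ in total variation. The two conditional entropies of $X^n$ therefore differ by $o(1)\cdot\log q^{Ln}+o(1)$. Hence
\begin{equation}\label{eq:mem}
I(X^n;F,U^n)=o(n).
\end{equation}

\noindent\underline{\it Independence of the Side Information:}
The next lemma shows that a message which hides the source is also nearly independent of what the adversary knows about the key.

\begin{lemma}\label{lem:indep}
If $Y\leftrightarrow C\leftrightarrow(X,K,U)$, then $I(Y;U)\le I(Y;X|U)/p_{\min}$.
\end{lemma}

\begin{IEEEproof}
Let $Q_{x,u}=\sum_kp(k|u)\,p_{Y|C}(\cdot|x\oplus k)$ be the law of $Y$ given $(x,u)$, and let $Q_u=\sum_xp_X(x)Q_{x,u}$. The uniform average
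\[
Q_*=q^{-L}\sum_xQ_{x,u}=q^{-L}\sum_cp_{Y|C}(\cdot|c)
\]
does not depend on $u$, and $Q_u\le q^LQ_*$. Comparing second derivatives shows that
\[
t\log t-t+1\le q^L(t-1-\log t)\quad\text{for }0<t\le q^L.
\]
Therefore
\[
D(Q_u\|Q_*)\stackrel{\rm(a)}{\le}q^LD(Q_*\|Q_u)\stackrel{\rm(b)}{\le}\sum_xD(Q_{x,u}\|Q_u)\le\frac{I(Y;X|U=u)}{p_{\min}} .
\]
Step (a) averages the preceding inequality under $Q_*$ with $t=Q_u/Q_*$. Step (b) is convexity. Since $I(Y;U)\le\sum_up(u)D(Q_u\|Q_*)$, the lemma follows.
\end{IEEEproof}

Let $Y_t$ consist of $F$, the letters $X(t')$ with $t'<t$, and the letters $U(t')$ with $t'\ne t$. The encoders see the sources and keys only through $C^n$, so $Y_t\leftrightarrow C(t)\leftrightarrow(X(t),K(t),U(t))$. By memorylessness and Lemma~\ref{lem:indep},
\[
I(F;U^n)\le\sum_tI(Y_t;U(t))\le\frac1{p_{\min}}\sum_tI(Y_t;X(t)|U(t))=\frac{I(F;X^n|U^n)}{p_{\min}} .
\]
With (\ref{eq:mem}) this gives $I(F;X^n,U^n)=o(n)$. Consequently, for every $B$,
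\begin{equation}\label{eq:upper}
I(F;C_B^n)\le I(F;X^n,U^n)+H(C_B^n|X^n,U^n)=nH(K_B|U)+o(n).
\end{equation}

\noindent\underline{\it Lower Bound from Reliability:}
Fano's inequality gives
\begin{equation}\label{eq:fano}
nR_i\ge H(\widetilde C_i|T)\ge I(F_i;C_i^n|K_i^n)\ge nH(X_i)-o(n).
\end{equation}
For $i\notin B'$ we have
\begin{align}
I(F;C_i^n|C_{B'}^n)&\ge I(F_i;C_i^n|C_{B'}^n)\notag\\
&\stackrel{\rm(a)}{=}I(F_i;C_i^n|K_i^n)-\big[I(F_i;C_{B'}^n)-I(F_i;K_i^n)\big]\notag\\
&\stackrel{\rm(b)}{=}I(F_i;C_i^n|K_i^n)-\sum_t\big[I(Y'_t;C_{B'}(t))-I(Y'_t;K_i(t))\big]\notag\\
&\stackrel{\rm(c)}{\ge}n\big[H(X_i)-G(i|B')\big]-o(n).\label{eq:lower}
\end{align}
Step (a) uses $F_i\leftrightarrow C_i^n\leftrightarrow(C_{B'}^n,K_i^n)$. Step (b) is the Csisz\'ar sum identity \cite{CK} together with memorylessness. Here $Y'_t$ consists of $F_i$, the letters $C_{B'}(t')$ with $t'<t$, and the letters $K_i(t')$ with $t'>t$. Step (c) follows from (\ref{eq:fano}) and $Y'_t\leftrightarrow C_i(t)\leftrightarrow(C_{B'}(t),K_i(t))$.

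For $B=\{i_1,\dots,i_k\}$, expand $I(F;C_B^n)$ by the chain rule and apply (\ref{eq:lower}) to each term. Comparison with (\ref{eq:upper}) proves the theorem.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:affine}}

\noindent\underline{\it Necessity:}
Adding $\Omega$ to the public seed increases the leakage by at most $\log|\Omega|=o(n)$. So we may assume that $A_i,b_i$ are functions of $T$. Fix $B$, and take $U$ as in the preceding subsection. Let $A$ be the block diagonal matrix formed by the $A_i$ with $i\in B$.

Let $\Sigma_j$ be the sum of $j$ independent copies of $X_B^n$, independent of everything else, and put
\[
H_j=H\big((K_B^n\oplus\Sigma_j)A\,\big|\,T,U^n\big).
\]
The increment $H_j-H_{j-1}$ is the conditional mutual information between the $j$-th copy and $(K_B^n\oplus\Sigma_j)A$. By data processing it is at most $H_1-H_0$, an argument due to Kaimanovich and Vershik \cite{KV}. By (\ref{eq:mem}), $H_1-H_0=o(n)$. So for fixed $j$,
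\[
nH(K_B|U)+o(n)\ge H_j\ge H(\Sigma_jA|T)\ge\E[{\rm rank}\,A]\log q-n\eta_j,
\]
where $\eta_j=|B|\log q-H(\Sigma_j)/n$ does not depend on $n$. By (\ref{eq:fano}), $R_i\ge H(X_i)$ and $\E[{\rm rank}\,A_i]\log q\ge nH(X_i)-o(n)$. Hence $\sum_{i\in B}H(X_i)\le H(K_B|U)+\eta_j$. Full support implies $\eta_j\to0$ as $j\to\infty$.

\noindent\underline{\it Sufficiency:}
We recall the argument of \cite{SO}, for general $L$. Choose $R_i'\in(H(X_i),R_i)$ with $R'_B:=\sum_{i\in B}R_i'<\Gamma_B$ for all $B$. Let $T$ consist of independent uniform affine maps with $m_i=\lfloor nR_i'/\log q\rfloor$ outputs. Typical set decoding gives $p_{\rm e}\to0$.

Let $\widetilde K$ be the image of $K^n$ under these maps. A tuple of keys that differs from $K^n$ exactly in the components outside $B$ has the same image with probability $\prod_{i\notin B}q^{-m_i}$. Jensen's inequality thus yields
\[
I(X^n;\widetilde C,T,M)\le\sum_im_i\log q-H(\widetilde K|T,M)
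\le\E\log\Big(1+\sum_{B\ne\emptyset}e^{nR'_B}\,p(K_B^n|M)\Big).
\]
By Lemma~\ref{lem:helper}, this tends to zero uniformly in $\varphi_{\mathcal A}$.\hfill\IEEEQED

\subsection{Proofs of Theorem~\ref{th:main} and the Corollaries}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:L}]
Sufficiency is Theorem~\ref{th:direct}. For necessity, let $i\ge2$, $B=[i-1]$ and $Y\leftrightarrow C_i\leftrightarrow(C_B,K_i)$. Then
\[
I(Y;C_B)-I(Y;K_i)=I(C_i;C_B)-I(C_i;K_i)-\big[I(C_i;C_B|Y)-I(C_i;K_i|Y)\big].
\]
The bracket is nonnegative, because $1\in B$ and $p_{C_1|C_i}$ is more capable than $p_{K_i|C_i}$. Thus $G(i|B)\le H(X_i)-H(C_i|C_B)$. Theorem~\ref{th:converse}, applied in the order $1,\dots,L$, gives $H(X_1)+H(C|C_1)\le\Gamma_{[L]}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The necessity of (\ref{eq:m1}) is Theorem~\ref{th:converse} with $k=1$.

The bits $C_1$, $C_2$ and $K_2$ are each uniform. Hence $p_{C_1|C_2}$ and $p_{K_2|C_2}$ are binary symmetric channels, with noise $C_1\oplus C_2$ and $X_2$ respectively. Also $H(C_2|C_1)=H(C_1\oplus C_2)$. Of two binary symmetric channels, the one with the larger noise entropy is a degraded version of the other.

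If $H(C_1\oplus C_2)\le H(X_2)$, then $p_{C_1|C_2}$ is more capable than $p_{K_2|C_2}$. Corollary~\ref{cor:L} gives both the necessity of (\ref{eq:m2}) and the direct part.

Otherwise $p_{C_1|C_2}$ is a degraded version of $p_{K_2|C_2}$, so $G(2|\{1\})=0$. Theorem~\ref{th:converse} gives $H(X_1)+H(X_2)\le\Gamma_{\{1,2\}}$, which is (\ref{eq:m2}) in this case. Theorem~\ref{th:affine} gives the direct part.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rand}]
For a), add $\Omega$ to the seed. The leakage grows by at most $\log|\Omega|=o(n)$.

For b), the optimal attack is $M=Z^n$ for every code. Then $\Delta^{(n)}=I(X^n;\widetilde C,Z^n|T)$ and $p_{\rm e}$ are both averages over $T$. By Markov's inequality, some value of $T$ increases neither by more than a factor $3$. Applying the same argument to the code from a) gives deterministic codes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:order}]
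Apply Theorem~\ref{th:direct} with $C_i=(X_i,K_i)$. Here $H(C)=H(X)+\log q$ and $I(C_i;K_i)=\log q$, so (\ref{eq:direct}) becomes $H(X)<\Gamma_{[L]}$.

The proof of (\ref{eq:mem}) uses neither the form of the cipher nor full support. Together with Fano's inequality, it gives
\[
nH(X)-o(n)\le H(X^n|F,U^n)\le nH(K|U)+o(n).
\]
Hence weak achievability implies $H(X)\le\Gamma_{[L]}$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{SO} B. Santoso and Y. Oohama, ``Information theoretic security for broadcasting of two encrypted sources under side-channel attacks,'' arXiv:1901.05940, 2019.

\bibitem{OS22} Y. Oohama and B. Santoso, ``A framework for Shannon ciphers under side-channel attacks: A strong converse and more,'' in \emph{Proc. IEEE ISIT}, 2022.

\bibitem{OS26} Y. Oohama and B. Santoso, ``A framework of secure source coding using mutual information security criterion: Universal coding, strong converse theorem,'' arXiv:2605.04720, 2026.

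\bibitem{OS21} Y. Oohama and B. Santoso, ``New distributed source encryption framework,'' arXiv:2102.06363, 2021.

\bibitem{OS25} Y. Oohama and B. Santoso, ``Strong converse for distributed source encryption under standard mutual information,'' in \emph{Proc. IEEE ITW}, 2025.

\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.

\bibitem{VG} L. R. Varshney and V. K. Goyal, ``Benefiting from disorder: Source coding for unordered data,'' arXiv:0708.2310, 2007.

\bibitem{SH} I. Shomorony and R. Heckel, ``DNA-based storage: Models and fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.

\bibitem{CMK} D. Cullina, P. Mittal, and N. Kiyavash, ``Fundamental limits of database alignment,'' arXiv:1805.03829, 2018.

\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Cryptography from anonymity,'' in \emph{Proc. IEEE FOCS}, 2006.

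\bibitem{WO} S. Watanabe and Y. Oohama, ``Privacy amplification theorem for bounded storage eavesdropper,'' in \emph{Proc. IEEE ITW}, 2012.

\bibitem{AK} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.

\bibitem{Johnson} M. Johnson, P. Ishwar, V. Prabhakaran, D. Schonberg, and K. Ramchandran, ``On compressing encrypted data,'' \emph{IEEE Trans. Signal Process.}, vol. 52, 2004.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{Oohama} Y. Oohama, ``Exponential strong converse for one helper source coding problem,'' \emph{Entropy}, vol. 21, 2019.

\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.

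\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

\bibitem{NZ} N. Nisan and D. Zuckerman, ``Randomness is linear in space,'' \emph{J. Comput. Syst. Sci.}, vol. 52, 1996.

\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, 1983.

\end{thebibliography}

\end{document}
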